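# Convex matrix polynomial descriptions of regular semialgebraic convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which convex sets are feasible sets of convex matrix polynomial programs when no auxiliary variables are allowed. We answer this for compact semialgebraic convex bodies that satisfy a regularity condition on their algebraic boundary. Such a body is a feasible set if and only if it misses every hyperplane tangent to a nonlinear component of that boundary at a real projective point outside the body. Almost all bodies cut out by polynomials of prescribed degrees are regular. For almost all of them we also determine the least degree of a description, by a scalar test at the nonreal points of the algebraic boundary. This degree is unbounded already for ovals of plane sextics.

*Keywords:* Cone-convex polynomial program; Polynomial matrix inequality; Rigid convexity; Hermitian sum of squares

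## 1. Introduction

A convex matrix polynomial program has the form

$$\inf_{x\in\mathbb R^n}\{f(x)\mid G(x)\preceq 0\},\tag{P}$$

where $f$ is a convex polynomial and $G$ is a real symmetric matrix polynomial such that $v^TG(\cdot)v$ is convex on $\mathbb R^n$ for every real vector $v$. It is the semidefinite case of the cone-convex model for which Chuong and Jeyakumar [2] constructed convergent conic relaxations. Through diagonal and arrow matrices, it includes convex polynomial inequalities and second-order cone-convex constraints. The relaxations in [2] use a constant multiplier, and so they rely on the convexity of $G$ itself. It is therefore natural to ask which convex sets $S$ can be written as $\{x\mid G(x)\preceq0\}$ with such a $G$, and how large its degree must be. We call $G$ a *description* of $S$. Its matrix size is unrestricted.

For affine $G$ the question is well studied. Helton and Vinnikov [5] showed that the boundary polynomial of $S$ must have only real zeros on every line through an interior point, and that this test is sufficient in the plane. Kummer and Netzer [7] recently reported a proof of sufficiency in every dimension for strictly hyperbolic polynomials, and a counterexample without that assumption is given in [9]. For nonlinear $G$, Nie [8] gave conditions under which a given description leads to a lifted semidefinite representation. We know of no earlier characterization of the sets that have a description.

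We obtain one for *regular* convex bodies. Regularity asks that the boundary polynomials be positive inside the body, and that the nonlinear boundary hypersurfaces have no real singular points, be positively curved where they touch the body, and avoid one borderline position at infinity. Corners and flat facets are allowed. We prove the following.

- A regular body has a description if and only if it misses all tangent hyperplanes of these hypersurfaces at real projective points outside the body. Equivalently, on lines through interior points, the nonreal zeros of the boundary polynomials avoid a fixed sector around the real axis.
- For almost all bodies cut out by polynomials of prescribed degrees, a description of degree at most $d$ exists if and only if every nonreal affine point of these hypersurfaces is a zero of some *scalar* convex polynomial of degree at most $d$ that is negative on the body.

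The closest work is [7], which corresponds to $d=1$. Our existence proof follows its scheme: build a Hermitian form on the complex hypersurface by patching, factor out its forced zeros, apply the theorem of Quillen and Catlin–D'Angelo [10,1], and read off a unique Gram matrix. In [7], hyperbolicity supplies an affine function at each nonreal point. Here such functions need not exist. We replace them by interpolation errors of convex polynomials, and apply the Hermitian positivity theorem also to the patching weights, which makes the resulting matrix globally convex. We do not bound the matrix size, and we claim no characterization for bodies that are not regular.

Section 2 derives necessary conditions. Section 3 constructs descriptions and proves the characterization. Section 4 treats the least degree and gives examples.

## 2. Necessary conditions for convex matrix polynomial descriptions

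Throughout, $n\ge2$, and a *body* is a compact convex semialgebraic set $S\subset\mathbb R^n$ with nonempty interior. Since $\partial S$ has pure dimension $n-1$, the real polynomials vanishing on it are the multiples of a product $p_1\cdots p_r$ of pairwise nonproportional irreducible polynomials (see [11]). These *boundary polynomials* have nonsingular real zeros, so they are also irreducible over $\mathbb C$. Put $J:=\{j\mid\deg p_j\ge2\}$.

Let $\tilde p_j$ be the homogenization of $p_j$ and $X_j\subset\mathbb{CP}^n$ its zero set. We write $\hat x:=(1,x)$ and identify $x$ with $[\hat x]$. The *tangent hyperplane* at a nonsingular real point $a\in X_j$ is $\{x\in\mathbb R^n\mid\nabla\tilde p_j(a)^T\hat x=0\}$. It may be empty if $a$ is at infinity.

**Regularity.** A body $S$ is *regular* if, for a suitable choice of signs,

- (R0) every $p_j$ is positive on $\operatorname{int}S$,

and the following hold for each $j\in J$:

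- (R1) every real point of $X_j$ is nonsingular;
- (R2) if $y\in S$ and $p_j(y)=0$, then $\nabla^2p_j(y)$ is negative definite on $\nabla p_j(y)^\perp$;
- (R3) if the tangent hyperplane at some real point of $X_j$ at infinity meets $S$, then the tangent hyperplane at some such point meets $\operatorname{int}S$.

Theorem 4.1 shows that (R1)–(R3) are generic. We shall compare the following tests.

- **(T)** For $j\in J$, the tangent hyperplane at every real point of $X_j\setminus S$, finite or at infinity, misses $S$.
- **(C$_d$)** For $j\in J$ and every zero $\alpha\in\mathbb C^n\setminus\mathbb R^n$ of $p_j$, there is a convex $g\in\mathbb R[x]$ with $\deg g\le d$, $g(\alpha)=0$ and $g<0$ on $S$.
- **(C$_d^\circ$)** The same holds with $g<0$ required only on $\operatorname{int}S$.
- **Sector test.** There is $\delta>0$ such that, for all $j$, $z\in\operatorname{int}S$ and $v\in\mathbb R^n$, every nonreal zero of $t\mapsto p_j(z+tv)$ satisfies $|\operatorname{Im}t|\ge\delta|t|$.

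Our first lemma needs no regularity.

**Lemma 2.1** (*Multipliers at Complex Points*). *Let a body $S$ have a description of degree at most $d$. Then every zero $\alpha\in\mathbb C^n$ of a boundary polynomial is a zero of a convex polynomial of degree at most $d$ that is negative on $\operatorname{int}S$. In particular,* (R0) *and* (C$_d^\circ$) *hold.*

**Proof.** Suppose that $G(z)v=0$ with $z\in\operatorname{int}S$ and $v$ real. The convex function $v^TGv$ has a local maximum at $z$, so it vanishes near $z$. Since $G\preceq0$ there, $G(x)v=0$ near $z$, and hence for all $x$. Restricting $G$ to the orthogonal complement of this common kernel, we may assume that $G\prec0$ on $\operatorname{int}S$.

Now $\det G$ vanishes on $\partial S$, so every $p_j$ divides it. Thus $G(\alpha)w=0$ for some complex vector $w=u+\mathrm iv\ne0$. The polynomial $g:=w^*Gw=u^TGu+v^TGv$ has the required properties. In particular, $\alpha\notin\operatorname{int}S$. $\square$

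**Theorem 2.2** (*Sector and Tangent Tests*). *A body satisfying* (R0) *and* (C$_d^\circ$) *passes the sector test, with $\delta$ depending only on $d$. A regular body that passes the sector test satisfies* (T).

**Proof.** For the first assertion, affine $p_j$ have no nonreal zeros on the lines in question. For $j\in J$, restrict the polynomial $g$ of (C$_d^\circ$) to the line. It then suffices to bound $|\operatorname{Im}t|/|t|$ from below for the nonreal zeros of convex $q\in\mathbb R[t]$ with $\deg q\le d$ and $q(0)<0$.

Suppose there is no such bound. After real rescalings of $t$ and positive rescalings of $q$, we obtain such polynomials with unit coefficient norm and with conjugate pairs of nonreal zeros tending to $1$. A subsequence converges to a convex $q\ne0$ with $q(0)\le0$ and a double zero at $1$. Convexity gives $q\ge0$ on $\mathbb R$ and $q\le0$ on $[0,1]$. Hence $q=0$, a contradiction.

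For the second assertion, let $p=p_j$ with $j\in J$. Suppose that the tangent hyperplane at a real zero $y\in\mathbb R^n\setminus S$ contains a point $b\in S$. Put

$$v_\epsilon:=y-b+\epsilon\nabla p(y),\qquad F(t,\epsilon):=p(b+tv_\epsilon).$$

By (R2), $p$ does not vanish on a whole line through $b$, so $F(\cdot,\epsilon)\not\equiv0$ for small $\epsilon$. At $(1,0)$ we have $F=\partial_tF=0$ and $\partial_\epsilon F=\|\nabla p(y)\|^2\ne0$. The complex zeros of $F$ near $(1,0)$ therefore form a graph $\epsilon=c\,\chi(t)^\mu$, where $c\ne0$ is real, $\mu\ge2$, and $\chi$ is a real analytic local coordinate with $\chi(1)=0$.

The points $t$ with $\arg\chi(t)=\pi/\mu$ are nonreal, accumulate at $1$, and give real $\epsilon$. So for some small real $\epsilon$, the nonzero polynomial $p(b+tv_\epsilon)$ has a nonreal zero with $|\operatorname{Im}t|<\delta|t|$. By Rouché's theorem this persists when $b$ is replaced by a nearby interior point, contrary to the sector test.

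Finally, suppose that (T) fails at infinity. By (R3), there is a real $a\in X_j$ at infinity such that $\nabla\tilde p(a)^T\hat x$ takes both signs on $S$. Near $a$, the real points of $X_j$ form a manifold of dimension $n-1$. No open part of it lies at infinity, because the leading form of $p$ is nonzero. Thus finite real points close to $a$ also violate (T), which we have excluded. $\square$

## 3. Existence of convex matrix polynomial descriptions

This section shows that (T) is sufficient. We first construct a scalar convex polynomial with a prescribed nonreal zero. For $s>0$, let $D(s)$ be the least degree of a convex $q\in\mathbb R[t]$ with $q<0$ on $[-1,1]$ and $q(\mathrm is)=0$.

**Lemma 3.1** (*Convex Polynomials with a Prescribed Zero*). *$D(s)$ is finite for all $s>0$, and $D(s)\sim s^{-1}\log(1/s)$ as $s\to0$.*

**Proof.** Let $T_N$ be the Chebyshev polynomial of odd degree $N>1/s$, and put

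$$q_0(t):=\int_0^t(t-\tau)\,T_N(\tau)^4\tau^{-2}\,d\tau .$$

This is an even convex polynomial of degree $4N$. On $[-1,1]$ we have $|T_N(\tau)|\le\min\{1,N|\tau|\}$, and so $q_0<2N$ there. Moreover,

$$q_0(\mathrm is)=\int_0^s(s-\tau)\frac{\sinh^4(N\operatorname{arsinh}\tau)}{\tau^2}\,d\tau\ \ge\ \frac{\sinh^4\big(N\operatorname{arsinh}(s-1/N)\big)}{2N^2s^2}.$$

Whenever the right side exceeds $2N$, the polynomial $q_0-q_0(\mathrm is)$ is admissible. For fixed $s$ this happens for large $N$. For fixed $\epsilon>0$ and $s\to0$, it happens with $4N\sim(1+\epsilon)s^{-1}\log(1/s)$.

Conversely, let $q$ be admissible of degree $d$. Symmetrizing and scaling, we may assume that $q$ is even and $q(0)=-1$. Convexity gives $0\le q(t)+1\le|t|$ on $[-1,1]$. Thus the polynomial $(q(t)+1)/t$ is bounded by $1$ on $[-1,1]$ and has modulus $1/s$ at $\mathrm is$. Bernstein's growth inequality gives $1/s\le(s+\sqrt{1+s^2})^d\le\exp(ds)$. $\square$

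**Hermitian forms.** Represent points of $\mathbb{CP}^n$ by unit vectors $a=(a_0,\dots,a_n)$. Let $\mathcal A_N$ be the complex span of the functions $a^\mu\bar a^\nu$ with $|\mu|=|\nu|=N$. These spaces increase with $N$, and their union $\mathcal A$ is an algebra. By the Stone–Weierstrass theorem, its real-valued elements are dense in $C(\mathbb{CP}^n,\mathbb R)$.

The next lemma is known. We include a kernel proof, in the style of [3], to make the uniformity explicit.

**Lemma 3.2** (*Quillen* [10], *Catlin–D'Angelo* [1]). *Let $\mathcal H$ be a compact set of Hermitian matrix functions of fixed size with entries in $\mathcal A_l$, each positive definite on $\mathbb{CP}^n$. For all large $N$, every $H\in\mathcal H$ equals $F^*F$ for a matrix $F$ of forms of degree $N$ in $a$.*

**Proof.** Put $\mathcal K_NH(a):=c_N\int|z^*a|^{2N}H(z)\,dz$, with the unitarily invariant measure and $\mathcal K_N1=1$. This operator commutes with the unitary group, whose action on $L^2(\mathbb{CP}^n)$ is multiplicity free. It therefore preserves $\mathcal A_l$. Its kernel concentrates at $z=a$, so it tends to the identity on this finite-dimensional space. Hence, for large $N$, $\mathcal K_N^{-1}H$ is positive definite on $\mathbb{CP}^n$ for all $H\in\mathcal H$. The formula $H=\mathcal K_N(\mathcal K_N^{-1}H)$ then gives $H$ a positive semidefinite coefficient matrix in the monomials of degree $N$. Factoring that matrix gives $F$. $\square$

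**Lemma 3.3** (*Patching*). *Let $Y,Z$ be compact metric spaces, and let $\mathcal B$ be a dense subspace of $C(Y,\mathbb R)$ containing $1$. For each $y\in Y$, let $H_y$ be a continuous Hermitian matrix function of fixed size on $Y\times Z$ that is positive definite on $\{y\}\times Z$. Then there are finitely many $y_i\in Y$ and strictly positive $\rho_i\in\mathcal B$ with $\sum_i\rho_i=1$ and $\sum_i\rho_iH_{y_i}\succ0$ on $Y\times Z$.*

**Proof.** Each $H_y$ is positive definite on $U_y\times Z$ for some neighborhood $U_y$ of $y$. A partition of unity subordinate to a finite subcover gives a positive definite sum. This survives small uniform changes of the weights. Make the weights strictly positive, approximate all but one by elements of $\mathcal B$, and define the last by $\sum_i\rho_i=1$. $\square$

Now fix $j\in J$. Write $p:=p_j$, $e:=\deg p$, $X:=X_j$ and $V:=\{\alpha\in\mathbb C^n\mid p(\alpha)=0\}$, which is dense in $X$. We use the polarization principle (cf. [7, Lemmas 2.11 and 2.12]): for a polynomial $F$,

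$$F(\alpha,\bar\alpha)=0\ \text{ for all }\alpha\in V\quad\Longrightarrow\quad F=0\ \text{ on }V\times V.\tag{3.1}$$

Indeed, parametrize $V$ near a nonsingular real point by a power series $\psi$ with real coefficients. The series $F(\psi(\zeta),\psi(\zeta'))$ vanishes for $\zeta'=\bar\zeta$, so all its coefficients vanish. Since $V\times V$ is irreducible, (3.1) follows.

Let $w$ be a column of real forms that is a basis of the forms of degree $N$ modulo $\tilde p$. Each real-valued element of $\mathcal A_N$ equals $w(a)^*Aw(a)$ on $X$ for some Hermitian matrix $A$. The vectors $w(a)$, $a\in X$, span the whole space, so by (3.1) this *Gram matrix* is unique. It therefore depends linearly on the element. It is positive semidefinite if the element agrees on $X$ with a sum of squared moduli of forms of degree $N$.

**Certificates.** Put $\xi(a,x):=(a_i-a_0x_i)_{i=1}^n$, which vanishes exactly when $a=[\hat x]$. Let $\phi\in\mathcal A[x]$ be real-valued. A *certificate* for $\phi$ consists of a real-valued $h\in\mathcal A[x]$ and a Hermitian $n\times n$ matrix $M$ over $\mathcal A[x]$ such that

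$$\phi=p(x)\,h+\xi^*M\xi\qquad\text{on }X\times\mathbb R^n.\tag{3.2}$$

It is *positive* at a point of $\mathbb{CP}^n\times\mathbb R^n$ if $\operatorname{diag}(h,M)\succ0$ there.

**Lemma 3.4** (*Existence of Certificates*). *A real-valued $\phi\in\mathcal A[x]$ has a certificate if*

$$\phi([\hat\alpha],\alpha)=0\quad\text{for all }\alpha\in V.\tag{3.3}$$

**Proof.** Write $\phi(a,x)=\kappa(a,\bar a,x)$, where $\kappa(a,b,x)$ is homogeneous of degree $N\ge1$ in each of $a$ and $b$. For $\alpha\in V$, the real polynomial $\phi([\hat\alpha],\cdot)$ vanishes at both $\alpha$ and $\bar\alpha$. By (3.1),

$$\kappa(\hat\alpha,\hat\beta,\alpha)=\kappa(\hat\alpha,\hat\beta,\beta)=0\qquad(\alpha,\beta\in V).$$

Consequently, the last three terms of

$$\kappa(a,b,x)-\kappa(a_0\hat x,b,x)-\kappa(a,b_0\hat x,x)+\kappa(a_0\hat x,b_0\hat x,x)\tag{3.4}$$

vanish whenever $\tilde p(a)=\tilde p(b)=p(x)=0$. These three polynomials are irreducible over $\mathbb C$ and involve disjoint variables, so they generate a prime ideal. By the Nullstellensatz, the three terms lie in that ideal.

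Expand $\kappa$ in the variables $x,a_0,b_0,\xi(a,x),\xi(b,x)$. Then (3.4) consists exactly of the monomials containing both an entry of $\xi(a,x)$ and an entry of $\xi(b,x)$. Hence

$$\kappa\equiv p(x)h+\xi(b,x)^TM\,\xi(a,x)\pmod{\tilde p(a),\ \tilde p(b)}$$

with polynomial $h$ and $M$. Keep the part of bidegree $(N,N)$, put $b=\bar a$, and take real parts. $\square$

**Interpolation at conjugate points.** For $q\in\mathbb R[x]$ and $\alpha\in\mathbb C^n$, the Kergin interpolant [6] of $q$ at $\alpha,\bar\alpha$ is

$$\Pi_\alpha q(x):=q(\alpha)+\int_0^1\nabla q(\alpha+t(\bar\alpha-\alpha))^T(x-\alpha)\,dt .$$

This affine function has a real gradient and agrees with $q$ at $\alpha$ and $\bar\alpha$, so all its coefficients are real. Applying the fundamental theorem of calculus twice gives, for real $x$,

$$q(x)-\Pi_\alpha q(x)=(x-\alpha)^*H_q\,(x-\alpha),\tag{3.5}$$

where

$$H_q:=\iint_{s,t\ge0,\ s+t\le1}\nabla^2q\big(x+s(\alpha-x)+t(\bar\alpha-x)\big)\,ds\,dt$$

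is real symmetric. Below, $\alpha$ stands for $(a_1,\dots,a_n)/a_0$. Then $|a_0|^{2l}\Pi_\alpha q\in\mathcal A[x]$ whenever $l\ge\deg q$.

Call a family $\mathcal G$ of convex polynomials *covering* if its members are negative on $S$ and every nonreal zero in $\mathbb C^n$ of every $p_j$, $j\in J$, is a zero of some member.

**Lemma 3.5** (*Local Positive Certificates*). *Assume* (R0)–(R2) *and* (T)*, and let $\mathcal G$ be covering. For each $c\in\mathbb{CP}^n$ there is a function*

$$\phi=\ell-|a_0|^{2l}g(x)\tag{3.6}$$

*with a certificate that is positive on $\{c\}\times S$. Here $\ell\in\mathcal A[x]$ is real-valued and affine in $x$, $l\ge0$ is an integer, and $g\in\mathcal G\cup\{0\}$.*

**Proof.** If $c\notin X$, take $\phi=0$, $h=|\tilde p(a)|^2$ and $M=hI$. Now let $c\in X$.

*Step 1.* We find $\phi$ of the form (3.6) that satisfies (3.3) and

$$\phi(c,x)>0\quad\text{for all }x\in S\text{ with }[\hat x]\ne c.\tag{3.7}$$

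(a) Let $c=[\hat y]$ with $y$ real. Take $\phi=\pm|a_0|^{2e}\Pi_\alpha p$, so that $\phi(c,x)=\pm|c_0|^{2e}\nabla p(y)^T(x-y)$. If $y\notin S$, then (T) gives (3.7) for one of the signs. If $y\in S$, take the plus sign. For $x\in S\setminus\{y\}$ we have $p(y+t(x-y))\ge0$ on $[0,1]$, so $\nabla p(y)^T(x-y)\ge0$. Equality would contradict (R2).

(b) Let $c$ be real and at infinity, and choose $i$ with $c_i\neq0$. In the chart $a_i=1$, form the interpolant of $\tilde p$ at $a,\bar a$, multiply it by $|a_i|^{2e+2}$, and homogenize. This gives a real linear form $\lambda_a$ on $\mathbb R^{n+1}$ with coefficients in $\mathcal A$. It satisfies $\lambda_a(a)=0$ for $a\in X$, and $\lambda_c$ is a nonzero multiple of $\nabla\tilde p(c)$. By (T), we may take $\phi=\pm\lambda_a(\hat x)$.

(c) Let $c$ be nonreal. As in [7, Lemma 2.8], we use a scaled projection. With $W:=[\operatorname{Re}a,\operatorname{Im}a]$, put

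$$\Delta(a):=\det(W^TW),\qquad Q(a):=\Delta(a)I-W\operatorname{adj}(W^TW)W^T.$$

The entries of $Q$ are invariant under a change of phase of $a$, so they lie in $\mathcal A$. Also $Q(a)a=0$ and $\Delta(c)>0$. For real $\lambda$ with $\lambda^Tc=0$, the function $\ell_\lambda:=\lambda^TQ(a)\hat x/\Delta(c)$ therefore satisfies (3.3), and $\ell_\lambda(c,x)=\lambda^T\hat x$.

If $c_0=0$, take $\phi=\ell_\lambda$ with $\lambda=(1,0,\dots,0)$. Otherwise $c=[\hat\gamma]$, and we choose $g\in\mathcal G$ with $g(\gamma)=0$. Put $l:=\deg g$, and define $\lambda$ by $\lambda^T\hat x=|c_0|^{2l}\Pi_\gamma g(x)$. Then $\lambda^Tc=0$, and

$$\phi:=|a_0|^{2l}(\Pi_\alpha g-g)-\ell_\lambda$$

satisfies (3.3). Moreover, $\phi(c,\cdot)=-|c_0|^{2l}g>0$ on $S$.

*Step 2.* For each $y\in S$, we find a certificate for $\phi$ that is positive at $(c,y)$.

Suppose that $c\ne[\hat y]$. Take a certificate $(h,M)$ from Lemma 3.4, and put $\nu:=\|\xi(c,y)\|^2>0$ and $\theta:=\|\xi\|^2/\nu$. Then

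$$h':=(1-\theta)h+\epsilon\|\xi\|^2,\qquad M':=(1-\theta)M+(\phi/\nu-\epsilon p)I$$

is again a certificate. Since $\theta(c,y)=1$, (3.7) shows that it is positive at $(c,y)$ for small $\epsilon>0$.

Suppose that $c=[\hat y]$, so that $\phi=|a_0|^{2e}\Pi_\alpha p$. Put $\eta:=\int_0^1\nabla p(x+t(\alpha-x))\,dt$. For $\alpha\in V$ we have $\eta^T(\alpha-x)=-p(x)$. Together with (3.5) and $\xi=a_0(\alpha-x)$, this shows that

$$h:=|a_0|^{2e}(1-Cp),\qquad M:=|a_0|^{2e-2}(C\bar\eta\eta^T-H_p)$$

is a certificate for every real $C$. At $(c,y)$ we have $h>0$, and $M$ is a positive multiple of $C\nabla p(y)\nabla p(y)^T-\frac12\nabla^2p(y)$. By (R2), this is positive definite for large $C$.

*Step 3.* Apply Lemma 3.3 with $Y=S$, $Z=\{c\}$ and $\mathcal B=\mathbb R[x]$ to the certificates of Step 2. The weights sum to $1$, so the result is a certificate for the same $\phi$, and it is positive on $\{c\}\times S$. $\square$

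**Theorem 3.6** (*Construction of Descriptions*). *Let a body $S$ satisfy* (R0)–(R2) *and* (T)*, and let $\mathcal G$ be covering. Then $S$ has a description*

$$G(x)=L(x)+\sum_{i=1}^m g_i(x)B_i,\tag{3.8}$$

*where $L$ is affine, $g_i\in\mathcal G$ and $B_i\succeq0$.*

**Proof.** Fix $j\in J$ and keep the notation above. Apply Lemma 3.3 to the certificates of Lemma 3.5, with $Y=\mathbb{CP}^n$, $Z=S$, and $\mathcal B$ the real-valued part of $\mathcal A$. We obtain

$$\phi=\ell-\sum_i\rho_i(a)|a_0|^{2l_i}g_i(x),$$

where $\ell$ is affine in $x$, each $\rho_i$ is strictly positive on $\mathbb{CP}^n$, and $\phi$ has a certificate $(h,M)$ that is positive on $\mathbb{CP}^n\times S$.

Take $N$ large, with $\ell\in\mathcal A_N[x]$. Apply Lemma 3.2 in degree $N$ to $\{h(\cdot,x)\mid x\in S\}$, in degree $N-1$ to $\{M(\cdot,x)\mid x\in S\}$, and in degree $N-l_i$ to $\rho_i$. Then each $\rho_i|a_0|^{2l_i}$ is a sum of squared moduli of forms of degree $N$. Since $p\ge0$ on $S$, (3.2) shows that the same holds on $X$ for $\phi(\cdot,x)$, for every $x\in S$.

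Let $A_j(x)$ be the Gram matrix of $\phi(\cdot,x)$. By uniqueness and linearity of Gram matrices, $-A_j$ has the form (3.8) with Hermitian coefficients, and $A_j\succeq0$ on $S$. For $j\notin J$, put $A_j:=p_j$.

Now let $x\notin S$ and $z\in\operatorname{int}S$. The open segment from $z$ to $x$ contains a point $y\in\partial S$, and $p_j(y)=0$ for some $j$. If $j\notin J$, then $A_j(x)<0$. If $j\in J$, put $a=[\hat y]$. The polynomial $\phi(a,\cdot)=w(a)^*A_j(\cdot)w(a)$ is concave. By (3.2), it is positive at $z$ and zero at $y$. It is therefore negative at $x$, and $A_j(x)\not\succeq0$.

Thus $G:=-\operatorname{diag}(A_1,\dots,A_r)$ defines $S$. Replacing $G$ by $\begin{pmatrix}\operatorname{Re}G&-\operatorname{Im}G\\ \operatorname{Im}G&\operatorname{Re}G\end{pmatrix}$ makes it real symmetric and preserves the form (3.8). $\square$

**Theorem 3.7** (*Characterization of Regular Feasible Sets*). *For a regular body $S$, the following are equivalent.*

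1. *$S$ is the feasible set of a convex matrix polynomial program* (P).
2. *$S$ passes the sector test.*
3. *$S$ satisfies* (T).
4. *$S$ has a description* (3.8) *in which each $g_i$ is a univariate convex polynomial composed with an affine function.*

**Proof.** [1 ⟹ 2 ⟹ 3] These follow from Lemma 2.1 and Theorem 2.2.

[3 ⟹ 4] Given $\alpha=u+\mathrm iv$ with $v\ne0$, choose $R>0$ such that $|v^T(x-u)|\le R$ on $S$. Take $q$ from Lemma 3.1 with $s=\|v\|^2/R$. Then $q(v^T(x-u)/R)$ is convex, is negative on $S$, and vanishes at $\alpha$. These polynomials form a covering family, so Theorem 3.6 applies.

[4 ⟹ 1] This is immediate. $\square$

**Remark 3.8.** For a description as in statement 4, $\langle\Lambda,G\rangle$ is SOS-convex for every $\Lambda\succeq0$. After the common kernel is removed as in Lemma 2.1, Slater's condition holds, so (P) has a Lagrange multiplier $\Lambda$. If $f$ is SOS-convex, then $f+\langle\Lambda,G\rangle-\min_Sf$ is SOS-convex with minimum value zero, and hence is a sum of squares [4]. So if a regular body has any description, it has one for which the relaxations of [2] are exact in degree $\max\{\deg f,\deg G\}$ for every SOS-convex $f$.

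## 4. Least degree of convex matrix polynomial descriptions

We now show that (C$_d$) almost always determines the least degree. Fix positive integers $e_1,\dots,e_r$. Let $\mathcal E$ be the set of tuples $\mathbf p=(p_1,\dots,p_r)$ with $\deg p_j=e_j$ that are the boundary polynomials of a body $S(\mathbf p)$ and are positive on its interior, where we normalize by $0\in\operatorname{int}S(\mathbf p)$. By Lemma 2.1, the positivity requirement excludes only bodies with no description. The tuple determines the body:

$$\operatorname{int}S(\mathbf p)=\{x\mid p_j(tx)>0\text{ for all }t\in[0,1]\text{ and all }j\}.\tag{4.1}$$

"Almost every" refers to Lebesgue measure on the coefficients. For example, when $r=1$ and $e_1\ge2$, the set $\mathcal E$ has positive measure, since it contains the irreducible polynomials near $(1-\|x\|^2)(2+x_1)^{e_1-2}$.

**Theorem 4.1** (*Least Degree of a Description*).

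*(i) For every regular body $S$ and every $d\ge1$,*

$$(\mathrm C_d)\ \Longrightarrow\ S\text{ has a description of degree at most }d\ \Longrightarrow\ (\mathrm C_d^\circ).$$

*(ii) For almost every $\mathbf p\in\mathcal E$, the body $S(\mathbf p)$ is regular and, for every $d\ge1$, these three statements are equivalent.*

**Proof.** (i) By Theorem 2.2, (C$_d$) implies (T). Apply Theorem 3.6 to the convex polynomials of degree at most $d$ that are negative on $S$. The second implication is Lemma 2.1.

(ii) Consider the subsets of $\mathcal E$ on which one of (R1)–(R3) fails for a given $j$, or on which (C$_d^\circ$) holds and (C$_d$) fails for a given $d$. There are countably many, and each is semialgebraic by (4.1) and the Tarski–Seidenberg theorem. It suffices to show that none of them contains a nonempty open subset $\mathcal O$ of the coefficient space.

Suppose one does. By the theorems of Bertini and Sard, we may shrink $\mathcal O$ so that, for all its members, every $X_j$ is nonsingular and the gradients of the $p_j$ vanishing at any real point are linearly independent. In particular, (R1) holds on $\mathcal O$.

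*Condition* (R2). Let $\mathbf p\in\mathcal O$, $y\in S(\mathbf p)$, $j\in J$ and $p_j(y)=0$. In suitable local coordinates at $y$, the set where all $p_i$ are positive is a connected orthant. It misses $\partial S(\mathbf p)$ and contains all nearby interior points, so it coincides locally with $\operatorname{int}S(\mathbf p)$. Hence $y$ is a limit of zeros of $p_j$ near which the body equals $\{p_j\ge0\}$. Convexity and continuity show that $\nabla^2p_j(y)$ is negative semidefinite on $\nabla p_j(y)^\perp$.

Now replace $p_j$ by $p_j+\epsilon\|x-y\|^2$ with small $\epsilon>0$. The new tuple lies in $\mathcal O$, and its body contains $y$ by (4.1). The same argument shows that $\nabla^2p_j(y)+2\epsilon I$ is negative semidefinite on $\nabla p_j(y)^\perp$. Thus (R2) holds on $\mathcal O$.

*Condition* (R3). Suppose that $\mathbf p\in\mathcal O$ violates (R3) for the index $j$. Add a small $\epsilon>0$ to every $p_i$. Since $e_j\ge2$, this changes neither the points of $X_j$ at infinity nor their tangent hyperplanes. By (4.1), the new body contains $S(\mathbf p)$ in its interior. So the new tuple, which lies in $\mathcal O$, satisfies (R3) for $j$.

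*Condition* (C$_d$). Suppose that (C$_d^\circ$) holds on $\mathcal O$. Let $\mathbf p\in\mathcal O$, and let $\alpha=u+\mathrm iv$ be a nonreal zero of $p_j$, $j\in J$. For small $\epsilon>0$, define $\mathbf p'\in\mathcal O$ by

$$p_j':=p_j+\epsilon\Big(\sum_{i=1}^n(x_i-u_i)^2+\|v\|^2\Big),\qquad p_i':=p_i+\epsilon\quad(i\ne j).$$

Then $p_j'(\alpha)=0$, and $S(\mathbf p)\subset\operatorname{int}S(\mathbf p')$ by (4.1). Condition (C$_d^\circ$) for $\mathbf p'$ gives a convex polynomial of degree at most $d$ that vanishes at $\alpha$ and is negative on $S(\mathbf p)$. Thus (C$_d$) holds on $\mathcal O$.

In each case we have contradicted the choice of $\mathcal O$. $\square$

The first example shows that a smooth, positively curved boundary does not guarantee a description.

**Example 4.2** (*A Body with No Description*). For small $\beta>0$, let

$$p:=\beta-\big((x_1-1)^2+x_2^2\big)\big((x_1+1)^2+x_2^2\big),\qquad S:=\{x\mid p(x)\ge0,\ x_1\ge0\}.$$

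With $u=x_1+\mathrm ix_2$ and $v=x_1-\mathrm ix_2$, we have $p=\beta-(u^2-1)(v^2-1)$. This is irreducible by Eisenstein's criterion at $u-\sqrt{1-\beta}$. Its real zeros form two positively curved ovals around the nondegenerate maxima $(\pm1,0)$, and none lies at infinity. So $S$ is regular, with boundary polynomial $p$.

By symmetry, the horizontal tangents of the left oval meet $S$. By Theorem 3.7, $S$ has no description of any degree or size.

The second example gives bodies that have a description, but only a nonlinear and nondiagonal one.

**Example 4.3** (*Unbounded Degree for Plane Sextics*). Fix $0<s<1/2$. Let $p\in\mathbb R[x_1,x_2]$ be an irreducible sextic that is sufficiently close, depending on $s$, to

$$(1-\|x\|^2)(4-\|x\|^2)(s^2+\|x\|^2).$$

Its real projective zeros form two ovals that are $C^2$-close to the circles of radii $1$ and $2$. The body $S$ bounded by the inner oval is regular and satisfies (T), so it has a description. Let $d(S)$ be the least degree of one.

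Write a line meeting $S$ as $b+t\omega$, with $\|\omega\|=1$ and $b\perp\omega$. On this line $p$ has four real zeros on the ovals, counted with multiplicity. Its other two zeros $t_0,\bar t_0$ are uniformly close to $\pm\mathrm i\sqrt{s^2+\|b\|^2}$; take $\operatorname{Im}t_0>0$. In particular, $S$ is not a spectrahedron [5].

Nor is $S$ defined by finitely many scalar convex polynomial inequalities. One of them would be negative at $0$ and divisible by $p$. It would then vanish twice on a ray from $0$, contrary to convexity.

For an upper bound on $d(S)$, let $q$ attain $D(s-s^2)$. The convex polynomial

$$q\Big(\frac{s-s^2}{\operatorname{Im}t_0}\,(\omega^Tx-\operatorname{Re}t_0)\Big)$$

is negative on $S$ and vanishes at $b+t_0\omega$ and its conjugate. Every other nonreal zero of $p$ lies on the complexification of a real line missing $S$, and there an affine function suffices. So (C$_d$) holds with $d=D(s-s^2)$.

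For a lower bound, take $b=0$, and let $g$ be given by (C$^\circ_{d(S)}$) at $t_0\omega$. The convex polynomial

$$\tau\mapsto g\Big(\Big(\operatorname{Re}t_0+\frac{\operatorname{Im}t_0}{s+s^2}\,\tau\Big)\omega\Big)$$

is negative on $[-1,1]$ and vanishes at $\mathrm i(s+s^2)$. Theorem 4.1(i) thus gives $D(s+s^2)\le d(S)\le D(s-s^2)$. By Lemma 3.1,

$$d(S)\sim\frac1s\log\frac1s\qquad(s\to0).$$

The least degree therefore tends to infinity, although the boundary degree stays equal to six and the bodies can be chosen to converge to the unit disc.
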